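# A short proof of the necessary optimality condition for relaxed quasiconvex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diem and Khanh (2014) obtained a necessary optimality condition, in terms of star and adjusted subdifferentials, for minimax problems with finitely many objectives and inequality constraints in a normed space. We prove it by a single separation of two convex sets, without contingent cones or the Moreau-Rockafellar theorem. The proof applies at any local solution that is not a local unconstrained solution. It requires convex sublevel sets of the active functions at that point, upper semicontinuity of the other functions there, and two interior-point conditions. These assumptions are weaker than the original ones. One clause of the original statement, complementary slackness for the constraints, holds exactly when some constraint is binding. An example shows that this is not automatic.

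**Keywords:** minimax problems, necessary optimality conditions, convex sublevel sets, separation, star subdifferentials, adjusted subdifferentials

## 1. Introduction

A necessary optimality condition expresses, in dual terms, that no nearby point is both feasible and better than a given one. For quasiconvex functions, i.e., those whose sublevel sets are all convex, the natural dual objects are the normal cones to these sets. Conditions of this type can be found in Aussel and Hadjisavvas (2005) and Linh and Penot (2006). Khanh, Quyen and Yao (2011) studied relaxed quasiconvex problems, where only the sublevel sets at the reference point have to be convex. Later contributions, in other settings, include Suzuki (2021) on the Greenberg-Pierskalla subdifferential, Caro, Correa and Hantoute (2026) on infinitely many constraints, and Lara and Ramos (2026) on strong subdifferentials.

For relaxed quasiconvex minimax problems, the main result is Theorem 1 of Diem and Khanh (2014). Their proof, the only one known to us, first separates the feasible set from the set of better points. It then has to split the separating functional among the individual functions. This takes a comparison of contingent cones and three applications of the Moreau-Rockafellar theorem.

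The aim of this note is to make the splitting unnecessary. We separate once, in a product space, and the components of the separating functional are the required subgradients. The idea of separating several sets at once by functionals with zero sum is due to Dubovitskii and Milyutin (1965); see also Vlach (1971). The use of a product and its diagonal is classical as well, see Girsanov (1972), and excluding degeneracy by means of an interior point goes back to Slater (1950). We borrow these ideas but invoke no theorem from these works. Our contribution is to show that, applied to the active sublevel sets near the solution, they give the theorem directly and make several of its assumptions superfluous.

Section 2 fixes the notation and states the one result that we quote. Section 3 contains the theorem, its proof, a comparison with the original argument, and two examples.

## 2. Preliminaries

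Let $X$ be a real normed space with dual $X^*$. For $A\subseteq X$ and $\bar x\in\operatorname{cl}A$, the normal cone is
$$N(A,\bar x):=\{x^*\in X^*:\langle x^*,x-\bar x\rangle\le 0\ \text{ for all }x\in A\}.$$
By continuity, it is the same for all sets lying between $A$ and $\operatorname{cl}A$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$. Its sublevel set and strict sublevel set at $\bar x$ are
$$L_f(\bar x):=\{x:f(x)\le f(\bar x)\},\qquad L^<_f(\bar x):=\{x:f(x)<f(\bar x)\}.$$
When the latter is nonempty, put $\rho_f(\bar x):=\operatorname{dist}(\bar x,L_f^<(\bar x))$ and define the adjusted sublevel set by
$$L^a_f(\bar x):=\{x\in L_f(\bar x):\operatorname{dist}(x,L^<_f(\bar x))\le\rho_f(\bar x)\}.$$
The two star subdifferentials and the adjusted subdifferential are, respectively,
$$\partial^\nu f(\bar x):=N(L_f(\bar x),\bar x),\qquad \partial^{\circledast}f(\bar x):=N(L^<_f(\bar x),\bar x),\qquad \partial^a f(\bar x):=N(L^a_f(\bar x),\bar x).$$

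The only result used without proof is the basic separation theorem; see, e.g., Luenberger (1969), Section 5.12.

**Separation theorem.** *Let $A$ and $B$ be disjoint nonempty convex subsets of a real normed space, with $\operatorname{int}A\neq\emptyset$. Then some nonzero continuous linear functional $\varphi$ satisfies $\varphi(u)\le\varphi(v)$ for all $u\in A$ and $v\in B$.*

Given $f_i,g_j:X\to\mathbb R\cup\{+\infty\}$ for $i\in I:=\{1,\dots,k\}$ and $j\in J:=\{1,\dots,m\}$, we study the problem
$$\text{(P)}\qquad \min_{x\in X}\ \max_{i\in I}f_i(x)\quad\text{subject to}\quad g_j(x)\le 0,\ \ j\in J.$$

**Remark 1** An intersection over an empty index set is $X$. In a weighted sum of subdifferentials, terms with zero weight are omitted. The latter convention is also needed in Diem and Khanh (2014), where $N(A,\bar x)=\emptyset$ for $\bar x\notin\operatorname{cl}A$.

## 3. The necessary optimality condition for problem (P)

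Put $g:=\max_{j\in J}g_j$. For a feasible point $\bar x$ with finite objective value $\bar q:=\max_{i\in I}f_i(\bar x)$, the sets of active indices are
$$I(\bar x):=\{i\in I:f_i(\bar x)=\bar q\},\qquad J(\bar x):=\{j\in J:g_j(\bar x)=g(\bar x)\}.$$

**Theorem 1** (necessary optimality condition). *Let $\bar x$ be a local solution of* (P), *with finite value $\bar q$, that is not a local minimizer of $\max_{i\in I}f_i$ on $X$. Assume the following.*

(i) *$L^<_{f_i}(\bar x)$ and $L_{g_j}(\bar x)$ are convex for $i\in I(\bar x)$ and $j\in J(\bar x)$.*

(ii) *$f_i$ and $g_j$ are upper semicontinuous at $\bar x$ for $i\notin I(\bar x)$ and $j\notin J(\bar x)$.*

(iii) *For some $t\in J(\bar x)$, there is a point $b\in L_{g_t}(\bar x)\cap\bigcap_{j\in J(\bar x)\setminus\{t\}}\operatorname{int}L_{g_j}(\bar x)$.*

(iv) *There is a point $a\in\bigcap_{i\in I(\bar x)}\operatorname{int}L^<_{f_i}(\bar x)$.*

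*Then there is a nonzero functional in*
$$\Big(\sum_{i\in I(\bar x)}\partial^{\circledast}f_i(\bar x)\Big)\cap\Big(-\sum_{j\in J(\bar x)}\partial^\nu g_j(\bar x)\Big).\tag{1}$$
*Moreover, there are $\lambda_i,\mu_j\ge0$, $i\in I$, $j\in J$, such that*
$$\sum_{i\in I(\bar x)}\lambda_i^2>0,\qquad\sum_{j\in J(\bar x)}\mu_j^2>0,\tag{2}$$
$$0\in\sum_{i\in I}\lambda_i\partial^{\circledast}f_i(\bar x)+\sum_{j\in J}\mu_j\partial^\nu g_j(\bar x),\tag{3}$$
$$\lambda_i(f_i(\bar x)-\bar q)=0,\quad i\in I,\tag{4}$$
*and, if $g(\bar x)=0$,*
$$\mu_jg_j(\bar x)=0,\quad j\in J.\tag{5}$$
*In* (1) *and* (3), *$\partial^{\circledast}f_i$ can be replaced by $\partial^af_i$.*

**Proof.** Translate so that $\bar x=0$. Let $S$ be the disjoint union of $I(\bar x)$ and $J(\bar x)$, and let $S':=S\setminus\{t\}$. Put $K_i:=L^<_{f_i}(\bar x)$ for $i\in I(\bar x)$ and $K_j:=L_{g_j}(\bar x)$ for $j\in J(\bar x)$. Each $K_j$ contains $0$. Each $K_i$ has $0$ in its closure, because $0$ is not a local minimizer of $\max_{i\in I} f_i$.

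The inactive functions satisfy $f_i(0)<\bar q$ and $g_j(0)<0$. By (ii), these inequalities persist on a small open ball $U$ centered at $0$. Every point of $U\cap\bigcap_{s\in S}K_s$ is therefore feasible with value below $\bar q$. By local optimality, this intersection is empty for $U$ small enough. In other words, the nonempty convex subsets
$$\prod_{s\in S'}K_s\qquad\text{and}\qquad\{(x,\dots,x):x\in K_t\cap U\}$$
of $X^{S'}$ are disjoint. The first has nonempty interior by (iii) and (iv). Separate them by a functional with components $x_s^*\in X^*$, $s\in S'$, not all zero. With $x_t^*:=-\sum_{s\in S'}x_s^*$, the separation inequality reads
$$\sum_{s\in S}\langle x_s^*,x_s\rangle\le0\qquad\text{whenever }x_s\in K_s\ (s\in S')\text{ and }x_t\in K_t\cap U.$$

Fix one of the points $x_s$ and let the others tend to $0$. This shows that $x_s^*\le0$ on $K_s$ for $s\in S'$, and that $x_t^*\le0$ on $K_t\cap U$. The last inequality extends to every $x\in K_t$, since $\varepsilon x\in K_t\cap U$ for small $\varepsilon>0$. Thus $x_s^*\in N(K_s,0)$ for all $s\in S$, and
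$$x^*:=\sum_{i\in I(\bar x)}x_i^*=-\sum_{j\in J(\bar x)}x_j^*$$
belongs to the set (1). It is nonzero, because
$$\langle x^*,a-b\rangle=\sum_{i\in I(\bar x)}\langle x_i^*,a\rangle+\sum_{j\in J(\bar x)}\langle x_j^*,b\rangle<0.$$
Indeed, no term is positive. A term with $s\in S'$ and $x_s^*\neq0$ is negative, since a nonzero linear functional that is nonpositive on $K_s$ is negative on $\operatorname{int}K_s$.

For (2)-(5), take the multipliers equal to $1$ at the active indices and to $0$ at the others. Finally, for $i\in I(\bar x)$ we have $\rho_{f_i}(\bar x)=0$, as $0\in\operatorname{cl}K_i$. Hence $K_i\subseteq L^a_{f_i}(\bar x)\subseteq\operatorname{cl}K_i$, and so $\partial^af_i(\bar x)=\partial^{\circledast}f_i(\bar x)$. □

**Remark 2** (i) The assumptions of Theorem 1 in Diem and Khanh (2014) imply ours. That theorem also requires:

- global optimality of $\bar x$;
- the convexity in (i) for the inactive indices;
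- $\rho_{f_i}(\bar x)=0$ for $i\in I(\bar x)$, which we have seen to be automatic;
- the stronger form $\bigcap_{i\in I}\operatorname{int}\{x:f_i(x)<\bar q\}\ne\emptyset$ of (iv);
- lower semicontinuity of $f_i$ at $\bar x$, for the assertion about $\partial^af_i$.

(ii) Our conclusions are the original ones, except that (5) is printed there without the proviso $g(\bar x)=0$. The proviso is unavoidable. If $g(\bar x)<0$, then (5) forces all $\mu_j$ to vanish, contrary to (2), and Example 1 shows that this case occurs.

The proviso is automatic if all $g_j$ are upper semicontinuous at $\bar x$. In that case $g(\bar x)<0$ would make $\bar x$ an interior feasible point, hence a local unconstrained minimizer. It is also automatic if $J(\bar x)$ is read as $\{j:g_j(\bar x)=0\}$, since (iii) makes this set nonempty. The two definitions of $J(\bar x)$ then agree.

(iii) After its initial separation, the original proof compares contingent cones to discard the inactive constraints. It then uses the Moreau-Rockafellar theorem, as the rule for the normal cone to an intersection, three times: for the constraints, for the objectives, and for the closures of the strict sublevel sets. The third use also needs an interchange of closure and intersection. The rule itself is usually proved by a further separation and an induction on the number of sets; see, e.g., the version in Cuong, Mordukhovich, Nam and Cartmell (2020), Theorem 5.4. The proof above never forms the normal cone to an intersection of sublevel sets, so none of these steps arises.

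Both examples below satisfy all the assumptions of the original theorem.

**Example 1** (the proviso in (5) is essential). Let $X=\mathbb R$, $k=m=1$, $\bar x=0$, $f_1(x)=x$, and
$$g_1(x)=\begin{cases}1&\text{if }x<0,\\-1&\text{if }x\ge0.\end{cases}$$
Then $\bar x$ solves (P) and is not a local minimizer of $f_1$. Since $L^<_{f_1}(0)=(-\infty,0)$ and $L_{g_1}(0)=[0,\infty)$, the remaining assumptions hold. The set (1) equals $[0,\infty)$, in agreement with Theorem 1. However, (2) requires $\mu_1>0$, whereas (5) requires $\mu_1=0$.

**Example 2** (the feasible set need not be convex). Let $X=\mathbb R$, $k=1$, $m=2$, $\bar x=0$, and
$$f_1(x)=x,\qquad g_1(x)=-x,\qquad g_2(x)=x\big((x-3)^2+1\big)-4.$$
Here $J(0)=\{1\}$, $L^<_{f_1}(0)=(-\infty,0)$, $L_{g_1}(0)=[0,\infty)$ and $L_{g_2}(0)=(-\infty,0]$. The assumptions hold, and the set (1) is again $[0,\infty)$. The points $0$ and $3$ are feasible, but $1$ is not. Hence the convexity of the feasible set, used in the original separation step, does not follow from the assumptions. The proof above avoids this difficulty because the inactive functions enter only through the ball $U$.
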